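\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,xspace}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\rsd}{\ensuremath{\mathit{RSD}}\xspace}
\newcommand{\poly}{\mathit{poly}}
\newcommand{\nil}{\mathrm{nil}}
\DeclareMathOperator{\best}{top}
\DeclareMathOperator{\per}{per}

\title{Random Serial Dictatorship with Few House Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Random serial dictatorship} (\rsd) is often used to assign many copies of a few objects, such as seats in schools. Its assignment probabilities are \#P-complete to compute, and the parametrized algorithms of Aziz and Mestre treat each copy as a separate house. We show that the problem is fixed-parameter tractable in the number $q$ of \emph{house types}. For $n$ agents with strict preferences and arbitrary numbers of copies, a probability can be computed exactly in $2^{O(q^2)}\,\tilde O(n^3)$ time once the input has been read. The dependence on $q$ cannot be lowered to $2^{O(q)}$ unless $\mathrm{FPT}=\mathrm{W[1]}$. It cannot be lowered to $2^{o(q^2)}$ unless cliques of logarithmic size in $V$-vertex graphs can be detected in $V^{o(\log V)}$ time. We also show that the problem is W[1]-hard in the number of \emph{agent types}, which answers a question of Aziz and Mestre.
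\end{abstract}

\section{Introduction}

In the assignment setting, \emph{agents} rank indivisible \emph{houses} and each agent receives at most one. Under \emph{random serial dictatorship} (\rsd), the agents are lined up in a uniformly random order and each in turn picks the best house that is left. The rule is a standard benchmark for random assignment~\cite{BoMo}, and what it offers an agent is summarized by the probability of receiving each house.

These probabilities are hard to compute. Aziz, Brandt and Brill~\cite{ABB} and Saban and Sethuraman~\cite{SaSe} proved \#P-completeness, and the latter also showed that it is NP-complete to decide whether a given probability is positive. Aziz and Mestre~\cite{AzMe} then began the parametrized study of \rsd. For a preference profile $R$ with $m$ houses and $T$ agent types, they gave algorithms running in $O(|R|+m^{m^m})$ and $O(|R|+T\cdot m^{2T+1})$ time. They asked whether the problem is fixed-parameter tractable in $T$.

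For voting, Aziz and Mestre also used the number of \emph{alternative types} as a parameter. That case is easy, because copies of an alternative can be merged. They did not consider the corresponding parameter for assignment, where copies cannot be merged: the number of seats in a school determines when the school fills up. Yet markets with few kinds of houses and many copies of each are common, and they are the subject of the large-market analysis of Che and Kojima~\cite{ChKo}. With $q$ schools, $m$ is the total number of seats and $T$ can be as large as $q!$, so neither algorithm above is fixed-parameter tractable in $q$. The same goes for the direct dynamic program, which records how many agents and houses of each type remain and can have $n^{\Omega(q)}$ states for $n$ agents. We ask whether the number of house types has to appear in the exponent of $n$.

\paragraph{Parametrized complexity}
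A problem with parameter $k$ is \emph{fixed-parameter tractable} (in FPT) if an instance $I$ can be solved in $f(k)\cdot\poly(|I|)$ time for a computable function $f$. Deciding whether a graph has a clique of size $k$ is W[1]-complete, and a W[1]-hard problem is not in FPT unless $\mathrm{FPT}=\mathrm{W[1]}$~\cite{DoFe}. The notation $\tilde O$ hides a fixed power of a logarithm. Apart from a linear-time pass over the input, we count bit operations and use fast integer arithmetic.

\paragraph{Contributions}
Our main result is a deterministic algorithm that computes an \rsd probability exactly in $O(|R|)+2^{O(q^2)}\,\tilde O(n^3)$ time, for any number of agent types. We write the probability as a sum of Gaussian moments of products of cubic polynomials. We then evaluate each moment by a dynamic program that multiplies in one factor at a time. Integration by parts keeps the number of table entries per step independent of $n$.

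We complement the algorithm with two reductions from the clique problem. The first decides whether a $V$-vertex graph has a $k$-clique using \rsd instances with only $O(k+\log V)$ house types. It rules out a $2^{O(q)}\poly(|R|)$ algorithm unless $\mathrm{FPT}=\mathrm{W[1]}$. It also shows that the exponent $q^2$ is optimal unless cliques of size at most $\log_2V$ can be detected in $V^{o(\log V)}$ time. The second shows that deciding whether a probability is positive is W[1]-hard with parameter $T$.

\paragraph{Related techniques}
Lowering degrees modulo derivatives, after a deformation that makes this possible, is the idea of the Griffiths--Dwork method as used by Bostan, Lairez and Salvy~\cite{BLS}; see also Lauder~\cite{Lau}. Raising exponents one at a time through linear recurrences is the idea of the holonomic gradient method for contingency tables~\cite{TGKT} and of an algorithm for Gaussian moments of monomials~\cite{EkZe}. These last two works concern products of linear forms. Our factors are nonlinear and far from general position, so we give an explicit reduction that needs no assumption on their position. Our first hardness proof adds agents and interpolates, as in~\cite{ABB}, but it has to keep the number of house types small.

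\section{Assignment Setting}

We follow the notation of~\cite{AzMe}. An instance $(N,H,R)$ has $n$ agents and $m$ houses, and its size is $|R|=nm$. Each agent has a strictly ordered \emph{list} of acceptable houses. Given a permutation of $N$, each agent in turn takes the first remaining house on his list, if there is one. For a fixed agent $i$ and house $h$, a permutation is \emph{lucky} if $i$ takes $h$. The probability $RSD(R)(i)(h)$ is the number of lucky permutations divided by $n!$. Agents with the same list have the same \emph{type}, and $T$ is the number of agent types. We write $[k]=\{1,\dots,k\}$.

A partition into \emph{house types} divides $H$ into $q$ sequences such that every list is a concatenation of some of these sequences. In other words, agents rank schools, and the seats of a school are handed out in a fixed order. Let $c_s$ be the number of houses of type $s\in[q]$. A type is \emph{open} until its last house is taken, at which point it \emph{closes}.

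The coarsest such partition can be found in $O(|R|)$ time. We discard houses that are on no list, and we link $h'$ to $h''$ if every list containing either of them contains $h'$ immediately followed by $h''$. We may assume $c_s\le n$, since further copies are never taken.

\begin{example}[House types]\label{ex:types}
Let the house types be $A=(a_1,a_2)$ and $B=(b)$, and let the lists be
\[
1,2,3:\quad a_1,\ a_2,\ b \qquad\qquad 4:\quad b,\ a_1,\ a_2 .
\]
Agent $1$ takes $b$ exactly when $A$ closes before his turn and $B$ does not. The lucky permutations are $2314$ and $3214$, so $RSD(R)(1)(b)=1/12$.
\end{example}

We count lucky permutations with the help of a linear functional. Consider polynomials whose variables come in \emph{conjugate pairs} $x,\bar x$, where $x$ and $\bar x$ are independent indeterminates. For one pair, let
\[
\Lambda(x^a\bar x^{a'})=\begin{cases}a!&\text{if }a=a',\\ 0&\text{otherwise.}\end{cases}
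\]
On a general monomial, $\Lambda$ is the product of these values over all pairs, and we extend it linearly. This is the expectation over independent standard complex Gaussian variables, but we only use the algebraic definition.

Fix $i$ and $h$, and let $s^*$ be the type of $h$. Let $b_{s^*}$ be the number of houses that precede $h$ within its type, and let $b_s=c_s-1$ for $s\ne s^*$. Consider a sequence $\sigma=(\sigma_1,\dots,\sigma_\ell)$ of $\ell\ge0$ distinct types other than $s^*$. For an agent $a$ and $0\le p\le\ell$, let $\best_p(a)$ be the first type on his list outside $\{\sigma_1,\dots,\sigma_p\}$, or $\nil$ if there is none. We call $(\best_0(a),\dots,\best_\ell(a))$ the \emph{signature} of $a$. We call $\sigma$ \emph{admissible} if $\best_\ell(i)=s^*$.

Let $L(\sigma)$ be the number of lucky permutations in which the types that close before the turn of $i$ are $\sigma_1,\dots,\sigma_\ell$, in this order. Then
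\begin{equation}\label{eq:sum}
RSD(R)(i)(h)=\frac1{n!}\sum_{\sigma\text{ admissible}}L(\sigma).
\end{equation}
Let $E=\{\sigma_1,\dots,\sigma_\ell,s^*\}$. We use the variables $w_0,\dots,w_{\ell+1}$, $y_1,\dots,y_\ell$, $z_1,\dots,z_q$ and $v_s$ for $s\notin E$, together with their conjugates. With $\tau_p=w_p\bar w_p$ and $z_{\nil}=1$, define for each agent $a\neq i$
\[
F_a=\tau_{\ell+1}+\sum_{p=0}^{\ell}\tau_p\,z_{\best_p(a)}+\sum_{p\in[\ell]:\ \best_{p-1}(a)=\sigma_p}y_p .
\]

\begin{lemma}\label{lem:moment}
For every admissible $\sigma$,
\[
L(\sigma)\prod_{s=1}^q b_s!=\Lambda\Bigl(\prod_{a\ne i}F_a\ \prod_{p=1}^{\ell}\bar y_p\ \prod_{s\in E}\bar z_s^{\,b_s}\ \prod_{s\notin E}(\bar z_s+v_s\bar v_s)^{b_s}\Bigr).
\]
At most $\min\{T,2^q\}$ of the polynomials $F_a$ are distinct.
\end{lemma}

\begin{proof}
A permutation counted by $L(\sigma)$ splits uniquely as
\[
B_0\ a_1\ B_1\ \cdots\ a_\ell\ B_\ell\ i\ B_{\ell+1},
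\]
where agent $a_p$ closes $\sigma_p$ and the \emph{blocks} $B_p$ are possibly empty sequences of agents. For any arrangement of this shape, let the \emph{demand} $n_s$ be the number of agents $a$ that lie in a block $B_p$ with $p\le\ell$ and have $\best_p(a)=s$. We claim that the arrangements that arise are exactly those in which
\begin{itemize}
\item[(i)] $\best_{p-1}(a_p)=\sigma_p$ for all $p\in[\ell]$, and
\item[(ii)] $n_s=b_s$ for $s\in E$, and $n_s\le b_s$ for $s\notin E$.
\end{itemize}
The conditions are necessary, because an agent $a$ in $B_p$ with $p\le\ell$ takes a house of type $\best_p(a)$, if any, and does not close it.

For sufficiency we use induction on $p$. Suppose that when $B_p$ starts, the earlier agents have chosen as the arrangement prescribes and exactly $\sigma_1,\dots,\sigma_p$ are closed. An open type $s$ has so far been chosen only by agents in blocks, and $n_s<c_s$. Hence no type closes during $B_p$, and each $a\in B_p$ chooses $\best_p(a)$. If $p<\ell$, all the demand for $\sigma_{p+1}$ comes from $B_0,\dots,B_p$. So exactly one house of that type remains, and $a_{p+1}$ takes it by (i). If $p=\ell$, then $b_{s^*}$ houses of type $s^*$ are gone, and $i$ takes $h$ because $\sigma$ is admissible. This proves the claim.

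Now expand $\prod_{a\ne i}F_a$. Choosing the term with $\tau_p$ places $a$ in $B_p$, and choosing $y_p$ makes him a candidate for $a_p$ who satisfies (i). The exponent of $z_s$ is $n_s$. Under $\Lambda$, the factor $\bar y_p$ keeps only the terms with exactly one candidate for $a_p$, and $\Lambda(\tau_p^{|B_p|})=|B_p|!$ counts the orderings of $B_p$. For $s\in E$, the value $\Lambda(z_s^{n_s}\bar z_s^{\,b_s})$ is $b_s!$ if $n_s=b_s$ and zero otherwise. For $s\notin E$,
\[
\Lambda\bigl(z_s^{n_s}(\bar z_s+v_s\bar v_s)^{b_s}\bigr)=\binom{b_s}{n_s}\,n_s!\,(b_s-n_s)!=b_s!
\]
if $n_s\le b_s$, and the value is zero otherwise. This gives the formula.

Finally, $F_a$ depends only on the signature of $a$, and there are at most $T$ signatures. Order the types so that $\sigma_1,\dots,\sigma_\ell$ come first. The value $\best_p(a)$ changes only when it is removed, and it then moves to a later type or to $\nil$. Hence $\best_p(a)$ is the earliest type outside $\{\sigma_1,\dots,\sigma_p\}$ that occurs in the signature, or $\nil$ if there is none. A signature is therefore determined by the set of types that occur in it, so there are at most $2^q$ signatures.
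\end{proof}

In Example~\ref{ex:types}, the only admissible sequence is $\sigma=(A)$. We have $F_2=F_3=\tau_2+\tau_0z_A+\tau_1z_B+y_1$ and $F_4=\tau_2+\tau_0z_B+\tau_1z_B$. The only term of $F_2F_3F_4$ that contributes is $2\tau_0\tau_2z_Ay_1$, which gives $L(\sigma)=2$.

\section{An Algorithm for House Types}

We first solve a general problem; until Theorem~\ref{thm:main}, the letter $i$ indexes variables. Let $x_1,\dots,x_k$ be variables that form $k/2$ conjugate pairs, and write $\partial_i=\partial/\partial x_i$. Let $F_1,\dots,F_t$ be polynomials of degree at most three with coefficients in $\{0,1\}$. We want to compute $\Lambda(F_1^{e_1}\cdots F_t^{e_t})$ without expanding the product. We write $Z$ for any quantity bounded by $(t+k)^{O(k)}$.

The first step is to give the polynomials leading terms of our own choosing. Let $F_0=-\sum x\bar x$, where the sum runs over the conjugate pairs. With a new indeterminate $\eta$, define
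\[
Q_j=\sum_{i=1}^k i^{\,j}x_i^4\quad\text{and}\quad\tilde F_j=F_j+\eta Q_j\qquad(0\le j\le t).
\]
Every square submatrix of $(i^{\,j})$ is nonsingular. Indeed, by Descartes' rule of signs, a nonzero real polynomial with at most $r$ terms has fewer than $r$ positive roots.

For $e\in\mathbb Z_{\ge0}^t$ let $G_e=\prod_{j=1}^t\tilde F_j^{e_j}$. For $g\in\mathbb Q[\eta][x]$ define the formal power series
\[
\Lambda_\eta(g)=\Lambda\bigl(g\exp(\eta Q_0)\bigr)=\sum_{a\ge0}\frac{\eta^a}{a!}\,\Lambda(gQ_0^a),
\]
where $\Lambda$ treats $\eta$ as a scalar. The number we want is the constant term of $\Lambda_\eta(G_e)$. Unless we say otherwise, \emph{degree} means total degree in $x$.

Checking on monomials shows that $\Lambda(\partial_if)=\Lambda(\bar x_if)$, where $\bar x_i$ is the partner of $x_i$. Equivalently, $\Lambda(\partial_if+f\,\partial_iF_0)=0$. Applying this to each coefficient of $f=g\exp(\eta Q_0)$ gives the rule for integration by parts:
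\begin{equation}\label{eq:parts}
\Lambda_\eta\bigl(\partial_ig+g\,\partial_i\tilde F_0\bigr)=0 .
\end{equation}

Let $K=4t+3k$. For $S\subseteq[t]$ and $I\subseteq[k]$ with $|I|=|S|+1$, let
\[
\Pi_{S,I}=\prod_{j\in[t]\setminus S}Q_j\ \prod_{i\in I}x_i^4 .
\]
The next lemma uses the interpolation argument of Chung and Yao~\cite{ChYa}.

\begin{lemma}\label{lem:basis}
The polynomials $\Pi_{S,I}$ are a basis of the rational forms of degree $t+1$ in $x_1^4,\dots,x_k^4$. Every monomial of degree greater than $K$ is a monomial multiple of such a form.
\end{lemma}

\begin{proof}
Regard $Q_1,\dots,Q_t,x_1^4,\dots,x_k^4$ as $t+k$ linear forms in the $k$ quantities $x_i^4$. Any $k$ of them are linearly independent, because the square submatrices of $(i^{\,j})$ are nonsingular. The $\Pi_{S,I}$ are exactly the products of $t+1$ distinct forms from this collection.

For a given product, the $k-1$ omitted forms vanish at a nonzero point where none of the other forms vanishes. The given product is nonzero at this point, and all the other products are zero. So the products are linearly independent. Their number, $\binom{t+k}{k-1}$, is the dimension of the space of forms of degree $t+1$.

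If $\sum_ia_i>K$, then $\sum_i\lfloor a_i/4\rfloor>(K-3k)/4=t$. Hence $\prod_i x_i^{a_i}$ is divisible by a product of $t+1$ fourth powers of variables.
\end{proof}

\begin{lemma}\label{lem:reduce}
In $Z$ time we can compute a positive integer $\beta$ with the following property. For every $e\in\mathbb Z_{\ge0}^t$ and every monomial $w$ with $K<\deg w\le K+4$, there is a polynomial $w'\in\mathbb Z[\eta][x]$ with $\deg w'<\deg w$ such that
\[
\beta\eta^{t+1}\Lambda_\eta(wG_e)=\Lambda_\eta(w'G_e).
\]
The polynomial $w'$ has degree at most $t+1$ in $\eta$. If all $e_j\le\nu$, where $\nu\ge2$, then its coefficients have $Z\log\nu$ bits and it can be computed in $Z\log^{O(1)}\nu$ time.
\end{lemma}

\begin{proof}
Fix $S$ and $I$ with $|I|=|S|+1$. Let $J(g)$ be the Jacobian determinant of $g$ and $(\tilde F_j)_{j\in S}$ with respect to $(x_i)_{i\in I}$. Expanding along the row of $g$ gives $J(g)=\sum_{i\in I}C_i\,\partial_ig$. Thus $J$ is a derivation, and $J(\tilde F_j)=0$ for $j\in S$. The cofactors of a Jacobian satisfy the classical identity $\sum_{i\in I}\partial_iC_i=0$, as the mixed second derivatives cancel in pairs. Applying \eqref{eq:parts} to $C_ig$ and summing over $i\in I$, we obtain
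\[
\Lambda_\eta\bigl(J(g)+g\,J(\tilde F_0)\bigr)=0 .
\]
Let $\Delta=\prod_{j\in[t]\setminus S}\tilde F_j$. For a monomial $u$, put $\hat u=u\prod_{i\in I}x_i$ and take $g=\hat u\Delta G_e$. The product rule gives $\Lambda_\eta(Y_{S,I,u}\,G_e)=0$, where $Y_{S,I,u}$ is the polynomial
\begin{equation}\label{eq:relation}
Y_{S,I,u}=\hat u\,\Delta\,J(\tilde F_0)+\Delta\,J(\hat u)+\hat u\sum_{j\in[t]\setminus S}(e_j+1)\,\frac{\Delta}{\tilde F_j}\,J(\tilde F_j).
\end{equation}

Let $d=\deg\hat u+4(t-|S|)+3|I|$, which is the degree of $u\Pi_{S,I}$. The second and third terms of \eqref{eq:relation} have degree at most $d-4$. Since every $F_j$ has degree at most three, the leading form of the first term is obtained by replacing each $\tilde F_j$ with $\eta Q_j$. Therefore
\[
Y_{S,I,u}=\gamma_{S,I}\,\eta^{t+1}\,u\,\Pi_{S,I}+(\text{terms of degree less than }d),
\]
where $\gamma_{S,I}=4^{|I|}\det(i^{\,j})_{j\in\{0\}\cup S,\,i\in I}$ is nonzero. Note that the leading form does not depend on $e$.

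By Lemma~\ref{lem:basis}, we can write $w=\sum_{S,I}\alpha_{S,I}\,u\,\Pi_{S,I}$ for a monomial $u$. The numbers $\alpha_{S,I}$ are entries of the inverse of the matrix that expresses the $\Pi_{S,I}$ in monomials. Let $\beta$ be the absolute value of the determinant of that matrix, multiplied by all the $|\gamma_{S,I}|$. Then
\[
w'=\beta\eta^{t+1}w-\sum_{S,I}\frac{\beta\alpha_{S,I}}{\gamma_{S,I}}\,Y_{S,I,u}
\]
has integer coefficients, has smaller degree than $w$, and satisfies the required identity. Each term of \eqref{eq:relation} has degree at most $t+1$ in $\eta$.

The matrix has order $\binom{t+k}{k-1}=Z$ and its entries have $\poly(t,k)$ bits, so it can be inverted in $Z$ time. The polynomials in \eqref{eq:relation} have degree at most $K+4$ and hence at most $(K+5)^k=Z$ monomials in $x$. The Jacobians have order at most $k$. The exponents $e_j$ enter only through the factors $e_j+1$. The bounds on size and time follow.
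\end{proof}

\begin{theorem}\label{thm:gauss}
Let $F_1,\dots,F_t$ be polynomials of degree at most three with coefficients in $\{0,1\}$, in $k$ variables that form conjugate pairs. For nonnegative integers $e^*_1,\dots,e^*_t$ with sum at most $\nu$, where $\nu\ge2$, the number $\Lambda\bigl(\prod_jF_j^{e^*_j}\bigr)$ can be computed in $(t+k)^{O(k)}\,\tilde O(\nu^3)$ time.
\end{theorem}

\begin{proof}
For each of the $Z$ monomials $w$ of degree at most $K$, define the table entry
\[
M[e,w]=\Lambda_\eta(wG_e)\in\mathbb Q[[\eta]].
\]
We need the constant term of $M[e^*,1]$. We move from $e=0$ to $e=e^*$ along a single path, raising one coordinate by one in each step.

Suppose that $e^+$ is obtained from $e$ by raising $e_j$. Then $M[e^+,w]=\Lambda_\eta(w\tilde F_j\,G_e)$, and $w\tilde F_j$ has degree at most $K+4$. For $d=K+4,\dots,K+1$ in turn, we multiply this polynomial by $\beta\eta^{t+1}$ and remove its monomials of degree $d$ using Lemma~\ref{lem:reduce}. This produces a recurrence
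\begin{equation}\label{eq:rec}
\beta^4\eta^{4(t+1)}\,M[e^+,w]=\sum_{\deg u\le K}\kappa_{w,u}(\eta)\,M[e,u].
\end{equation}
The polynomials $\kappa_{w,u}\in\mathbb Z[\eta]$ depend on $e$ and $j$. They have degree at most $4t+5$ in $\eta$, and their coefficients have $Z\log\nu$ bits.

If the entries for $e$ are known modulo $\eta^{a}$, then \eqref{eq:rec} gives those for $e^+$ modulo $\eta^{a-4(t+1)}$. It is therefore enough to know the entries $M[0,w]$ modulo $\eta^P$, where $P=4(t+1)\nu+1$. Since $Q_0=\sum_ix_i^4$, the series $M[0,w]$ is a product over the conjugate pairs. A pair that appears in $w$ as $x^b\bar x^{b'}$ contributes
\[
\sum_{a,a'\ge0:\ b+4a=b'+4a'}\frac{(b+4a)!}{a!\,a'!}\,\eta^{a+a'} .
\]
So the base case takes $Z\cdot P^2$ arithmetic operations. Each of the at most $\nu$ steps takes a further $Z\cdot P$ operations.

It remains to bound the numbers involved. Every stored number is the exact coefficient of some $\eta^a$, with $a<P$, in some $M[e,w]$. The coefficients of each $\tilde F_j$ with $j\ge1$ are nonnegative and sum to at most $C=(k+1)^3+k^{t+1}$. Also, $\Lambda$ is at most $d!$ on a monomial of degree $d$. By the definition of $\Lambda_\eta$, multiplying a stored number by $P!$ gives a nonnegative integer that is at most
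\[
P\cdot P!\cdot C^{\nu}\,k^{P}\,(K+4\nu+4P)! .
\]
This integer has $\poly(t,k)\cdot\nu\log\nu$ bits. The same bound holds for the partial products in the base case. In total we perform $Z\nu^2$ operations on numbers with $Z\nu\log\nu$ bits, which gives the stated time.
\end{proof}

\begin{theorem}\label{thm:main}
In an instance with $q$ house types and $T$ agent types, $RSD(R)(i)(h)$ can be computed exactly in
$O(|R|)+\bigl(\min\{T,2^q\}+q\bigr)^{O(q)}\,\tilde O(n^3)$ time.
\end{theorem}

\begin{proof}
In $O(|R|)$ time we rewrite each list as a list of house types. The sum \eqref{eq:sum} has at most $q^q$ terms. For each admissible $\sigma$, we group the agents by signature and apply Lemma~\ref{lem:moment}. The product in that lemma involves $2q+\ell+1\le3q$ conjugate pairs. It has at most $(q+1)n$ factors, of which at most $\min\{T,2^q\}+2q$ are distinct. Each factor has degree at most three and coefficients in $\{0,1\}$. The bound now follows from Theorem~\ref{thm:gauss}.
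\end{proof}

\begin{corollary}\label{cor:fpt}
Computing $RSD(R)(i)(h)$ is in FPT with parameter $q=\text{\# of house types}$, with running time $O(|R|)+2^{O(q^2)}\,\tilde O(n^3)$. The same bound holds for the probability that $i$ receives some house of a given type.
\end{corollary}

\begin{proof}
The first claim follows from $(2^q+q)^{O(q)}=2^{O(q^2)}$. For the second, let $s^*$ be the given type. We set $b_{s^*}=c_{s^*}-1$ and leave $s^*$ out of $E$. Condition (ii) in the proof of Lemma~\ref{lem:moment} then requires only that $s^*$ is open at the turn of $i$, and the rest of the argument is unchanged apart from one more pair of variables.
\end{proof}

\section{Lower Bounds for House Types}

We reduce the clique problem to \rsd in two steps, passing through permanents of matrices with few distinct columns. In all the instances constructed from here on, $m=n$ and every house is acceptable to every agent. We specify only the \emph{head} of each list, which is the part before a distinguished house $h$. As long as $h$ is available, each agent takes either $h$ or a house from his head.

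\begin{lemma}\label{lem:perm}
Let $A$ be a $d\times d$ zero-one matrix with $r$ distinct columns. Then $\per A$ can be computed in $\poly(d)$ time with an oracle for \rsd probabilities in instances with at most $2r+1$ house types.
\end{lemma}

\begin{proof}
Let the classes of identical columns have sizes $c_1,\dots,c_r$. We say that a row \emph{likes} $s\in[r]$ if it has ones in class $s$. Given positive integers $\mu_1,\dots,\mu_r$, we create the house $h$ and, for each $s$, a type $C_s$ with $c_s$ houses and a type $D_s$ with $\mu_s$ houses. The agents are as follows.
\begin{itemize}
\item For each row there is a \emph{row agent}. His head is $C_1,D_1,\dots,C_r,D_r$, with $C_s$ omitted whenever the row does not like $s$.
\item For each $s$ there are $\mu_s$ \emph{guards} of level $s$, with head $D_1,\dots,D_s$.
\item The head of agent $i$ contains all the types $C_s$ and $D_s$.
\end{itemize}
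After $h$, each list continues with its remaining types in any order.

A permutation is lucky exactly when $i$ is last and everyone else takes a house from his head. In that case the guards use up all the types $D_s$. By induction on $s$, the guards of level $s$ take exactly the houses of $D_s$. They can do so only after $D_{s-1}$ has closed, so the guards appear in order of level.

Consider any permutation in which $i$ is last and the guards appear in order of level. Cutting it after the last guard of each level divides the row agents into sequences $B_1,\dots,B_{r+1}$. Let the row agents alone choose in the order $B_1\cdots B_{r+1}$, each from the open type $C_{s'}$ of least index that he likes. We call $(B_1,\dots,B_{r+1})$ \emph{good} if, for all $s$, every agent in $B_s$ obtains a house from some $C_{s'}$ with $s'\le s$. This condition does not depend on $\mu$.

In the actual instance, suppose that all earlier row agents have taken houses of types $C_{s'}$. Then an agent in $B_s$ finds $D_1,\dots,D_{s-1}$ closed, and he finds $D_s$ open (or $h$ available, if $s=r+1$). Hence the permutation is lucky if and only if its tuple is good. The sequence $B_s$ can be interleaved freely with the first $\mu_s-1$ guards of level $s$. So the number of lucky permutations is $f(\mu)\prod_s\mu_s!$, where
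\[
f(\mu_1,\dots,\mu_r)=\sum_{\text{good tuples}}\ \prod_{s=1}^r\binom{\mu_s-1+|B_s|}{|B_s|}.
\]
One oracle call therefore evaluates the polynomial $f$ at $\mu$.

Let $\varphi(X)=f(X^r,X^{r-1},\dots,X)$. In a good tuple, the agents of $B_1,\dots,B_s$ fit into $C_1,\dots,C_s$. The tuple thus contributes to $\varphi$ a polynomial of degree
\[
\sum_{s=1}^r\bigl(|B_1|+\dots+|B_s|\bigr)\le\sum_{s=1}^r(c_1+\dots+c_s)=:d^*\le rd .
\]
The degree equals $d^*$ exactly when $|B_s|=c_s$ for all $s\in[r]$. A tuple with these sizes is good if and only if, for each $s$, every agent in $B_s$ likes $s$. There are $\per A$ such tuples. Hence the coefficient of $X^{d^*}$ in $\varphi$ is $\per A/\prod_sc_s!$.

We cannot afford $X^r$ guards, so we work modulo a prime $p>rd$. The denominators of the coefficients of $f$ are coprime to $p$. For each $X\in\{0,\dots,p-1\}$, we obtain $\varphi(X)\bmod p$ by evaluating $f$ at the integers $\mu_s\in[p]$ with $\mu_s\equiv X^{r+1-s}\pmod p$. Since $d^*<p$, interpolation gives $\per A\bmod p$. The first $d$ primes above $rd$ are bounded by $\poly(d)$ and their product exceeds $d!$. Chinese remaindering now gives $\per A$.
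\end{proof}

\begin{lemma}\label{lem:clique}
Whether a graph on $V$ vertices has a clique of size $k$, where $2\le k\le V$, can be decided in $\poly(V)$ time with an oracle for permanents of zero-one matrices with at most $k+O(\log V)$ distinct columns.
\end{lemma}

\begin{proof}
We begin with an identity. Let $W$ be a monic polynomial in $x$ of degree $a\ge1$ over a commutative ring. Let $\rho_W(f)$ be the coefficient of $x^{a-1}$ in the remainder of $f$ modulo $W$. If the ring has prime characteristic $p$ and $\deg_xf<p$, then
\begin{equation}\label{eq:frob}
[x^{ap-1}]\ f\,W^{p-1}=\rho_W(f),
\end{equation}
where $[x^c]$ extracts the coefficient of $x^c$. To see this, write $f=gW+f_0$ with $\deg_x f_0<a$ and $\deg_x g\le p-2$. The term $f_0W^{p-1}$ contributes $\rho_W(f)$. The term $gW^p$ contributes nothing, because all exponents of $x$ in $W^p$ are multiples of $p$. When $a=1$, the map $\rho_W$ substitutes the root of $W$ for $x$.

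Next we encode the graph. Give vertex $v\in[V]$ the label $\lambda_v=2(v+3Vv^2)$. The sum $\lambda_u+\lambda_v$ determines $u+v$ and $u^2+v^2$, and hence the multiset $\{u,v\}$. Let
\[
W(x)=\prod_{v\in[V]}(x-\lambda_v)\quad\text{and}\quad U(x)=\prod_{u\le v:\ uv\text{ is not an edge}}(x-\lambda_u-\lambda_v),
\]
where the second product includes the pairs with $u=v$. Define
\[
F=\prod_{j=1}^kW(x_j+1)\prod_{j<j'}U(x_j+x_{j'})^2 .
\]
Let $\Phi$ be the integer obtained from $F$ by applying $\rho_W$ in each of $x_1,\dots,x_k$. Lagrange interpolation gives
\[
\Phi=\sum_{v_1,\dots,v_k\in[V]}\ \prod_{j=1}^k\frac{W(\lambda_{v_j}+1)}{W'(\lambda_{v_j})}\ \prod_{j<j'}U(\lambda_{v_j}+\lambda_{v_{j'}})^2 .
\]
Each ratio $W(\lambda_v+1)/W'(\lambda_v)=\prod_{u\ne v}(\lambda_v-\lambda_u+1)/(\lambda_v-\lambda_u)$ is positive, since the labels are distinct even integers. So $\Phi>0$ if the graph has a $k$-clique, and $\Phi=0$ otherwise. The formula also shows that $\Phi\le2^{\poly(V)}$. Let $\delta=\deg F$, so that $kV\le\delta\le\poly(V)$. It suffices to compute $\Phi$ modulo each of the first $\poly(V)$ primes $p>\delta$.

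The linear factors of $F$ and of the $W(x_j)$ have the form $x_j-c$ or $x_j+x_{j'}-c$, where $0<c<2^b$ and $b=O(\log V)$. We introduce variables $y_0,\dots,y_{b-1}$ and replace each constant $-c$ by the sum of those $y_l$ for which bit $l$ of $c$ is one. Call the resulting polynomials $\hat F$ and $\hat W_j$. Setting $y_l=-2^l$ recovers $F$ and $W(x_j)$. To impose these values, we add variables $x_0,z_0,\dots,z_{b-1}$ and the linear forms
\[
A_l=y_l+x_0+z_0+\dots+z_{l-1}\quad\text{and}\quad A'_l=z_l+y_l\qquad(0\le l<b).
\]
When $x_0=1$, their only common zero is $y_l=-2^l$, $z_l=2^l$. Let
\[
\Psi=\hat F\ \prod_{j=1}^k\hat W_j^{\,p-1}\ \prod_{l=0}^{b-1}(A_lA'_l)^{p-1}.
\]
We claim that
\begin{equation}\label{eq:coef}
\Bigl[x_0^{\delta-kV+k}\ \prod_{j=1}^kx_j^{Vp-1}\ \prod_{l=0}^{b-1}(y_lz_l)^{p-1}\Bigr]\Psi\equiv\Phi\pmod p .
\end{equation}

The polynomial $\Psi$ is homogeneous of degree $d=\delta+(kV+2b)(p-1)$, which is also the degree of the monomial in \eqref{eq:coef}. So we may set $x_0=1$. We extract the other variables in the order
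\[
x_1,\dots,x_k,\ z_{b-1},y_{b-1},\ \dots,\ z_0,y_0,
\]
starting from $f=\hat F$. In each step we apply \eqref{eq:frob} to the current $f$ and the corresponding factor: $\hat W_j$ for $x_j$, $A'_l$ for $z_l$, and $A_l$ for $y_l$. That factor is monic in the variable being extracted, and the variable occurs in none of the factors used later. The total degree of each factor equals its degree in that variable, so taking remainders does not raise the total degree of $f$. This degree stays at most $\delta<p$, as \eqref{eq:frob} requires. The first $k$ steps apply the maps $\rho_{\hat W_j}$, and the remaining steps together substitute $y_l=-2^l$. Division by a monic polynomial commutes with this substitution, which proves \eqref{eq:coef}.

Finally, $\Psi$ is a product of $d$ linear forms with zero-one coefficients in $k+2b+1$ variables. Write the coefficients of each form as a row, and repeat the column of each variable as often as its exponent in \eqref{eq:coef}. The permanent of this $d\times d$ matrix is the coefficient in \eqref{eq:coef} times the factorials of the exponents. We divide by the factorials over the integers and then reduce modulo $p$.
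\end{proof}

\begin{theorem}\label{thm:lower}
Whether a graph on $V$ vertices has a $k$-clique can be decided in $\poly(V)$ time with an oracle for \rsd probabilities in instances with $O(k+\log V)$ house types, complete lists, and $m=n$.
\end{theorem}

\begin{proof}
We answer the oracle calls of Lemma~\ref{lem:clique} using Lemma~\ref{lem:perm}.
\end{proof}

\begin{corollary}\label{cor:single}
Unless $\mathrm{FPT}=\mathrm{W[1]}$, no algorithm computes $RSD(R)(i)(h)$ in $2^{O(q)}\poly(|R|)$ time.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:lower}, such an algorithm would detect $k$-cliques in $2^{O(k+\log V)}\poly(V)=2^{O(k)}\poly(V)$ time.
\end{proof}

\begin{corollary}\label{cor:square}
If $RSD(R)(i)(h)$ can be computed in $2^{o(q^2)}\poly(|R|)$ time, then cliques of any given size $k\le\log_2V$ in $V$-vertex graphs can be detected in $V^{o(\log V)}$ time.
\end{corollary}

\begin{proof}
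For such $k$, the instances in Theorem~\ref{thm:lower} have $q=O(\log V)$.
\end{proof}

Bounds like Corollary~\ref{cor:square} are traditionally phrased under the Exponential Time Hypothesis. A recent preprint~\cite{ETH} announces a refutation of its counting version, which would refute the hypothesis itself. We have therefore stated the consequence for cliques directly. None of our results uses that hypothesis or that preprint.

\section{Agent Types}

Theorem~\ref{thm:main} needs no bound on the number of agent types. We now show that such a bound alone does not give fixed-parameter tractability, unless $\mathrm{FPT}=\mathrm{W[1]}$.

\begin{theorem}\label{thm:agents}
Deciding whether $RSD(R)(i)(h)>0$ is W[1]-hard with parameter $T=\text{\# of agent types}$, even for complete lists and $m=n$.
\end{theorem}

\begin{proof}
We are given a graph on $[V]$ and an integer $k$ with $2\le k\le V$. For all $j<j'$ in $[k]$ and all vertices $u,v$ that are equal or nonadjacent, we create a \emph{conflict house} $\{(j,u),(j',v)\}$. Let $X$ be the set of conflict houses, and let $X_{j,u}$ consist of those that contain $(j,u)$. For fixed $j$, the sets $X_{j,u}$ are disjoint.

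Let $B=|X|+1$ and $d=VB-1$. We add the house $h$. For each $j\in[k]$, we add a \emph{pool} $C_j$ of $d$ houses and, for each vertex $u$, two sets $D^+_{j,u}$ and $D^-_{j,u}$ of $B$ houses each. There are $d$ agents of type $j^+$ and $d$ agents of type $j^-$, with heads
\begin{align*}
j^+:&\quad C_j,\ D^+_{j,1},\ X_{j,1},\ D^+_{j,2},\ X_{j,2},\ \dots,\ D^+_{j,V},\ X_{j,V},\\
j^-:&\quad C_j,\ D^-_{j,V},\ X_{j,V},\ D^-_{j,V-1},\ X_{j,V-1},\ \dots,\ D^-_{j,1},\ X_{j,1}.
\end{align*}
Agent $i$ has head $X$. We add agents with an empty head until $n=m$. All unspecified comparisons follow one fixed order of the houses. The instance has polynomial size and $T\le2k+2$.

Suppose that some permutation is lucky. Then the agents before $i$ take only houses from their heads, and they take all of $X$. Fix $j$. If one of these agents has type $j^+$ or $j^-$ and takes a house in $X_{j,u}$, then $C_j$ and one of $D^+_{j,u},D^-_{j,u}$ are already used up. Those houses occur only in the heads of $j^+$ and $j^-$. If this happened for every $u$, the $2d$ agents of these two types would take at least $d+VB=2d+1$ houses. So there is a vertex $u_j$ such that no agent of type $j^+$ or $j^-$ takes a house in $X_{j,u_j}$. If $u_j$ and $u_{j'}$ were equal or nonadjacent for some $j<j'$, then nobody before $i$ would take the house $\{(j,u_j),(j',u_{j'})\}$. Hence $u_1,\dots,u_k$ form a clique.

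Conversely, let $u_1,\dots,u_k$ be a clique. We treat $j=1,\dots,k$ in turn. Let
\[
S^+=\bigcup_{u<u_j}\bigl(D^+_{j,u}\cup X_{j,u}\bigr)\quad\text{and}\quad S^-=\bigcup_{u>u_j}\bigl(D^-_{j,u}\cup X_{j,u}\bigr).
\]
These sets directly follow the pool in the heads of $j^+$ and $j^-$, and
\[
|S^+|+|S^-|\le(V-1)B+|X|=d .
\]
First let $d-|S^+|$ agents of type $j^+$ and $|S^+|$ agents of type $j^-$ empty the pool. This leaves $|S^+|$ agents of type $j^+$ and at least $|S^-|$ agents of type $j^-$. Now call agents of type $j^+$ until $S^+$ is used up, and then agents of type $j^-$ until $S^-$ is used up. Nobody takes $h$ in this process. Since $u_1,\dots,u_k$ form a clique, every conflict house contains some $(j,u)$ with $u\ne u_j$. So all of $X$ is gone at the end. We call $i$ next, and he takes $h$.
\end{proof}

Since $T\le2k+2$, an algorithm running in $f(T)\,|R|^{o(T)}$ time would detect $k$-cliques in $g(k)\,V^{o(k)}$ time for some function $g$. Short of such a clique algorithm, the exponent in the $O(|R|+T\cdot m^{2T+1})$ bound of~\cite{AzMe} is optimal up to a constant factor.

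\section{Conclusions}

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\toprule
Parameter & Complexity & Reference\\
\midrule
$q$: \# house types & in FPT: $O(|R|)+2^{O(q^2)}\,\tilde O(n^3)$ & Cor.~\ref{cor:fpt}\\
 & no $2^{O(q)}\poly(|R|)$ unless $\mathrm{FPT}=\mathrm{W[1]}$ & Cor.~\ref{cor:single}\\
 & no $2^{o(q^2)}\poly(|R|)$ unless logarithmic cliques & Cor.~\ref{cor:square}\\
 & \quad can be detected in $V^{o(\log V)}$ time & \\
\midrule
$q$ and $T$ & in FPT: $O(|R|)+(T+q)^{O(q)}\,\tilde O(n^3)$ & Thm.~\ref{thm:main}\\
\midrule
$T$: \# agent types & W[1]-hard, even for deciding positivity & Thm.~\ref{thm:agents}\\
\bottomrule
\end{tabular}
\caption{Computing \rsd assignment probabilities under strict preferences.}
\label{table:summary}
\end{table}

Table~\ref{table:summary} collects our results. In voting, few types on either side make \rsd fixed-parameter tractable~\cite{AzMe}. In assignment the two sides differ: few house types are enough, whereas the problem is W[1]-hard in the number of agent types.

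Our algorithm is a classification result, and we have not tried to make its constants practical. Two questions remain. One is whether the factor $2^{O(q^2)}$ can be combined with nearly linear dependence on $n$. The other is whether the same bound holds when agents may be indifferent between different house types.

\end{document}
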